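# Mode Recovery via Kernel Dual Updates: A Sharp Resolution Limit for the Lagrangian GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Lagrangian formulation of generative adversarial networks (GANs), the generated distribution is a vector of multipliers. Chen, Wang and Ge make a generator imitate the multiplier update by regressing a Gaussian kernel estimate, evaluated at the data points, onto the updated multipliers. We determine how much mode collapse this rule permits when the generated samples are free variables and the discriminator maximizes the Lagrangian. For separated data with affine dimension $r$ and minimum distance $\Delta$, let $\tau=r\sigma^2/\Delta^2$, where $\sigma$ is the bandwidth. With many samples, the worst-case dropped mass is $\tau/4+O(\tau^2)$, although the kernels at different data points overlap by only $e^{-\Theta(\Delta^2/\sigma^2)}$. Raising the height of the kernel past the sharp threshold $1+\tau/4+O(\tau^2)$ restores convergence to the exact saddle point. With only $n$ samples for $n$ equally weighted data points, no three collinear, a small bandwidth recovers every point. All guarantees hold from almost every initialization.

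## 1 Introduction

GANs (Goodfellow et al., 2014) learn a distribution through a game between a generator and a discriminator. Suppose the data are distinct points $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, with probabilities $q_i>0$. Chen, Wang and Ge (2018) observed that the payoff
$$
\mathcal L(D,p)=\sum_i q_i\log D_i+\sum_i p_i\log\bigl(2(1-D_i)\bigr)\tag{1}
$$
is the Lagrangian of a convex program, with the generated probabilities $p_i$ as multipliers. Their convergence theorem concerns an iteration that changes each $p_i$ directly. A generator can only move samples. They therefore estimate $p_i$ with a kernel and train the generator to match the updated value. Their evidence that this avoids mode collapse consists of a one-point example and experiments. We ask how much of the guarantee for multipliers survives when they are realized by moving samples.

Known results for finitely many samples are mostly negative. Sun et al. (2020) showed that the empirical Jensen–Shannon GAN with $n$ samples has $n^n-n!$ suboptimal strict local minima. For a relativistic loss they found non-increasing paths to the optimum, but no guarantee for gradient descent. Becker et al. (2022) studied separated data with a kernel discriminator, neglecting interactions between different data points, and found stable approximate mode collapse. Bad local optima also occur in the likelihood of equally weighted, well-separated Gaussian mixtures (Jin et al., 2016).

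Positive results for Gaussian kernels use additional freedom or assumptions. The convergence theorems for maximum mean discrepancy (MMD) descent of Arbel et al. (2019) and Kang et al. (2026) impose conditions along the trajectory. Logarajah et al. (2026) exclude spurious local minima of the MMD with finitely many particles, on the line and with trainable weights. Wasserstein–Fisher–Rao descent (Yan et al., 2024; Wang et al., 2026) also trains the weights.

In this paper, the samples have fixed equal weights, the dimension is arbitrary, no noise is added, and nothing is assumed about the trajectory. The contributions are as follows:

- With $m$ samples, $m$ sufficiently large, the dropped mass is at most $\tau/(4(1-\tau)^2)+n/m$ (Theorem 2). The constant $1/4$ is optimal for every $r$ (Theorem 4).
- A slightly taller kernel gives $p\to q$ exactly. The same two theorems locate the critical height.
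- For $m=n$, uniform masses and a small bandwidth, data with no three points collinear are recovered completely (Theorem 3). The bandwidth condition is sharp up to a constant on the regular simplex, and the conclusion fails on the line.

## 2 The Kernel Dual Update as Gradient Descent

Let $Y=(y_1,\dots,y_m)$ be the generator outputs on $m$ fixed noise vectors. As in Sun et al. (2020) and Becker et al. (2022), we treat them as free variables. Define
$$
p_i(Y)=\frac{\kappa}{m}\sum_j e^{-|y_j-x_i|^2/\sigma^2}.\tag{2}
$$
Chen et al. use the height $\kappa=1$. We study the following full-batch form of their dual-driven algorithm, with step sizes $\alpha,\eta>0$.

> **Algorithm 1.** Repeat:
> 1. Maximize $\mathcal L(D,p(Y))$, which gives $D_i=q_i/(q_i+p_i)$.
> 2. Set $\tilde p_i=p_i-\alpha\log(2(1-D_i))$.
> 3. With $D$ and $\tilde p$ frozen, take a gradient step of size $\eta$ in $Y$ on
> $$\lambda\sum_i p_i(Y)\log(2(1-D_i))+\sum_i q_i\bigl(\tilde p_i-p_i(Y)\bigr)^2.$$

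Step 1 is an idealization: it is the primal update of their theory, whereas their implementation trains a network on the raw samples. The parameter $\lambda\in\{0,1\}$ covers two readings of the ordinary GAN term. For $\lambda=0$ that term has no gradient, as in their collapse example. For $\lambda=1$ it is evaluated with (2). All results hold for both.

Put $h(z)=\log\frac{2z}{1+z}$, $H(z)=\int_1^z h$ and $c_i=\lambda+2\alpha q_i$. The gradient in Step 3 is $\sum_i c_ih(p_i/q_i)\nabla p_i$. Hence Algorithm 1 is gradient descent on
$$
F(Y)=\sum_i c_iq_iH\bigl(p_i(Y)/q_i\bigr)\ge0,
$$
and $F=0$ exactly when $p=q$. Appendix 7.1 shows that $L=\sup\|\nabla^2F\|$ is finite. Throughout, $0<\eta<1/L$.

The function $F$ is not coercive, and samples can escape to infinity. We therefore also consider configurations of $m'\le m$ samples, keeping the factor $\kappa/m$ in (2). Such a configuration is **stable** if $\nabla F=0$ and $\nabla^2F\succeq0$. We write $p<q$ if $p_i<q_i$ for every $i$.

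**Theorem 1.** *Suppose every stable configuration of $1\le m'\le m$ samples has $p=q$ or $p<q$. Then for Lebesgue-almost every $Y_0$, either $p(Y_t)\to q$, or $Y_t$ converges to a stable configuration of $m$ samples with $p<q$.*

**Proof:** See Appendix 7.1.

In all proofs we rescale so that $\sigma=1$, and write
$$
u_{ij}=y_j-x_i,\qquad k_{ij}=e^{-|u_{ij}|^2},\qquad s_i=\sum_jk_{ij}.
$$
Then $F=\sum_i\phi_i(s_i)$ with $\phi_i''>0$. The weight $w_i=-\phi_i'(s_i)=-(\kappa/m)c_ih(p_i/q_i)$ has the sign of $q_i-p_i$. With the weights frozen, let $U(y)=\sum_iw_ie^{-|y-x_i|^2}$. Writing $M[v]$ for $v^\top Mv$, we have
$$
\nabla_{y_j}F=-\nabla U(y_j)=2\sum_iw_ik_{ij}u_{ij},\qquad 
\nabla^2U(y_j)=\sum_iw_ik_{ij}(4u_{ij}u_{ij}^\top-2I),\tag{3}
$$
$$
\nabla^2F[v]=\sum_i\phi_i''(s_i)\langle\nabla s_i,v\rangle^2-\sum_j\nabla^2U(y_j)[v_j].\tag{4}
$$
If all weights are positive, then $\pi_i=w_ik_{ij}/U(y_j)$ is a distribution on the data. In that case $\nabla U(y_j)=0$ says that $\pi$ has mean $y_j$, and it implies
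$$
\nabla^2U(y_j)=U(y_j)\,(4\operatorname{Cov}\pi-2I).\tag{5}
$$

## 3 Mode Recovery via Kernel Dual Updates

Let $\Delta=\min_{i\ne l}|x_i-x_l|$, let $r$ be the dimension of the affine hull of the data, and put
$$
\tau=\frac{r\sigma^2}{\Delta^2},\qquad \varepsilon_*=\frac{\tau}{4(1-\tau)^2}.
$$
Below, $C$ is a sufficiently large absolute constant.

### 3.1 Many samples

Let $\hat q_i(Y)$ be the fraction of samples whose nearest data point is $x_i$, with ties broken arbitrarily. The **dropped mass** is $\mathrm{TV}(\hat q,q)=\sum_i(q_i-\hat q_i)_+$.

**Theorem 2.** *Suppose $1\le\kappa\le2$, $m\ge4n/q_{\min}$ and*
$$
\Delta^2/\sigma^2\ge C\bigl(r+\log(1/q_{\min})\bigr).\tag{6}
$$
*For almost every initialization, the following hold.*

*(a) If $\kappa=1$, then $\limsup_t\mathrm{TV}(\hat q(Y_t),q)\le\varepsilon_*+n/m$.*

*(b) If $\kappa\ge e^{\varepsilon_*}/(1-n/m)$, then $p(Y_t)\to q$ and $D_i\to1/2$ for all $i$.*

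We first locate the maxima of a positive Gaussian mixture. Trace arguments for this purpose appear in Regev and Vijayaraghavan (2017) and Zickert and Yarman (2019). The conditioning step also appears in arXiv:2612.40592, Appendix A.4.

**Lemma 1.** *Let $\sigma=1$. If a distribution $\pi$ on the data has mean $y$ and $\operatorname{Cov}\pi\preceq\beta I$, where $2\beta\tau<1$, then $|y-x_i|^2\le\beta^2\tau/(1-2\beta\tau)^2$ for some $i$.*

**Proof:** Let $\pi_i=1-\theta$ be the largest mass. We may assume $\theta>0$. The covariance has rank at most $r$, so
$$
\beta r\ge\operatorname{tr}\operatorname{Cov}\pi=\sum_{l<l'}\pi_l\pi_{l'}|x_l-x_{l'}|^2\ge\Delta^2\max\{\theta/2,\ \theta(1-\theta)\}.
$$
Thus $\theta\le2\beta\tau$ and $\theta(1-\theta)\le\beta\tau$. Conditioning on whether the point is $x_i$ shows that the variance along $x_i-y$ is at least $|y-x_i|^2(1-\theta)/\theta$. Hence $|y-x_i|^2\le\beta\theta/(1-\theta)\le\beta^2\tau/(1-2\beta\tau)^2$. $\square$

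The weights in $U$ can be negative, and repelling data points could trap samples between them. The next result excludes this.

**Proposition 1.** *Under the assumptions of Theorem 2, a stable configuration of $1\le m'\le m$ samples with $p\ne q$ has $p<q$. All but at most $n$ of its samples lie within $\sigma\sqrt{\varepsilon_*}$ of a data point.*

**Proof:** Call sample $j$ *settled* if $\nabla^2U(y_j)\preceq0$. If $n+1$ samples were unsettled, the last sum in (4) would be positive definite on a subspace of dimension $n+1$. That subspace contains a nonzero vector orthogonal to all $\nabla s_i$, contradicting stability. So at most $n$ samples are unsettled.

Suppose $w_i=\min_lw_l\le0$. Then $s_i\ge mq_i/2\ge2n$, so the settled samples contribute at least $s_i/2$. One of them, $j$, therefore has $k_{ij}\ge q_{\min}/4$. By (6), $\varrho:=|u_{ij}|\le\Delta/100$, and $|u_{lj}|\ge\Delta/2$ for $l\ne i$.

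Put $a_l=w_lk_{lj}$, $a=-a_i\ge0$ and $A=\sum_la_l^+$, where $\pm$ denotes positive and negative parts. By the minimality of $w_i$,
$$
\sum_{l\ne i}a_l^-(1+|u_{lj}|^2)\le\epsilon a,\qquad \epsilon=\frac{4n}{q_{\min}}\Bigl(1+\frac{\Delta^2}4\Bigr)e^{-\Delta^2/4}\le\frac1{100}.
$$
The vectors $u_{lj}$ span at most $r+1\le2r$ dimensions. Taking the trace of $\nabla^2U(y_j)$ on their span gives
$$
0\ge A(\Delta^2-4r)-4a(\varrho^2+\epsilon).
$$
Hence $A\le a/2$. Since $w\ne0$, it follows that $a>0$.

Write $u_{ij}=\varrho e$ with $|e|=1$. Stationarity gives $\sum_la_l^+\langle u_{lj},e\rangle\ge a(\varrho-\epsilon)$. By Cauchy–Schwarz and $A\le a/2$,
$$
\sum_la_l^+\langle u_{lj},e\rangle^2\ge2a(\varrho-\epsilon)_+^2\ge a(\varrho^2-2\epsilon^2).
$$
Therefore
$$
\nabla^2U(y_j)[e]\ge-4a(2\epsilon^2+\epsilon)+2(a-A)\ge a(1-12\epsilon)>0.
$$
This contradicts the choice of $j$, so all weights are positive. By (5), Lemma 1 applies to every settled sample with $\beta=1/2$. $\square$

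**Proof of Theorem 2:** By Proposition 1, Theorem 1 applies. Suppose first that $Y_t$ converges to a stable configuration with $p<q$. Let $m_i$ count its samples within $\sqrt{\varepsilon_*}$ of $x_i$. Then
$$
\sum_im_i\ge m-n,\qquad \kappa e^{-\varepsilon_*}m_i/m\le p_i<q_i.
$$
Summing over $i$ contradicts the assumption of (b), which proves (b). For $\kappa=1$ and large $t$, we have $\hat q_i\ge m_i/m$, so
$$
1-\mathrm{TV}(\hat q,q)=\sum_i\min(\hat q_i,q_i)\ge e^{-\varepsilon_*}(1-n/m)\ge1-\varepsilon_*-n/m.
$$
It remains to treat $\kappa=1$ and $p(Y_t)\to q$. Since $p_i\le\hat q_i+e^{-\Delta^2/4}$, the dropped mass has upper limit at most $ne^{-\Delta^2/4}$, which is below $\varepsilon_*$ by (6). $\square$

### 3.2 As many samples as data points

When $m=n$, the dimension count above gives no information. Nevertheless, no mass is dropped. Suppose $n\ge3$ and no three data points are collinear, so that $d\ge2$. Let $\gamma\in(0,\pi/2]$ be the smallest angle between two lines $x_ix_l$ and $x_ix_{l'}$, with $i,l,l'$ distinct.

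**Theorem 3.** *Let $m=n$, $q_i=1/n$, $\kappa=1$ and*
$$
\Delta^2\sin^2\gamma\ge C\sigma^2(r+\log n).\tag{7}
$$
*Then the Hessian of $F$ has a negative eigenvalue at every critical point with $F>0$. For almost every initialization, $Y_t$ converges to a configuration $Y_\infty$ with $p=q$. After relabeling its samples,*
$$
|y_{\infty,i}-x_i|\le\sigma e^{-\Delta^2/(3\sigma^2)}\quad\text{for all } i.
$$

**Proposition 2.** *Under the assumptions of Theorem 3, a stable configuration of $1\le m'\le n$ samples with $p\ne q$ has $p<q$ and $m'<n$.*

**Proof:** See Appendix 7.2.

**Proof of Theorem 3:** The first statement is Proposition 2 with $m'=n$. Theorem 1 and Proposition 2 give $p(Y_t)\to q$, that is, $s_i\to1$. Eventually each data point has a sample within $\sqrt{\log(20n)}\le\Delta/100$. This accounts for all $n$ samples, so the trajectory is bounded. It converges by fact (F2) of Appendix 7.1. In the limit, after relabeling,
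$$
1-k_{ii}=\sum_{j\ne i}k_{ij}\le ne^{-0.98\Delta^2}.
$$
Together with (7), this gives the distance bound. $\square$

### 3.3 Intuition for the resolution limit

A sample at distance $\sigma\sqrt\varepsilon$ from $x_i$ counts in (2) as $e^{-\varepsilon}$ of a sample. A crowded mode can therefore hide a surplus by shifting its samples toward the missing modes. A large shift splits the cluster. Each of $r$ orthogonal directions permits a stable shift of about $\sigma^2/(2\Delta)$, and together these shifts hide a fraction $\tau/4$ of the mass. A taller kernel makes this hiding insufficient. When each mode is entitled to a single sample, any surplus is too large to hide in this way.

## 4 Variants of GANs

Chen et al. also replace the two logarithms in (1) by other concave functions $f_0,f_1$, covering the $f$-GANs of Nowozin et al. (2016). This changes only $h(z)=f_1(D^*)$, where $D^*$ maximizes $f_0+zf_1$.

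| Variant | $h(z)$, up to a positive factor |
|---|---|
| Jensen–Shannon | $\log(2z/(1+z))$ |
| Reverse KL | $\log z$ |
| Approximate WGAN, and their "other metric" | $z-1$ |

Our proofs use the following properties, which all three functions have:

- $h$ is analytic and concave, with $h(1)=0$, $h'(1)\ge1/2$ and $0<h'(z)\le\max(1,1/z)$.
- $zh'(z)\le-h(z)/2$ for $z<1/20$.
- $H$ is built from arithmetic operations and logarithms.

All results thus hold for these variants, with the limit $D_i=1/2$ replaced by the corresponding optimal value. Proposition 1 uses only the sign of $h$, so it also covers their KL, Pearson and Hellinger variants.

Propositions 1 and 2 extend to a $C^2$ generator network wherever the map from its parameters to $Y$ has a surjective Jacobian. At such parameters, second-order stationarity implies that $Y$ is stable.

## 5 Examples

### 5.1 The constant $1/4$ is optimal

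**Theorem 4.** *Let $r\ge1$, let $\tau$ be below a small absolute constant, and let $1\le\kappa\le1+\tau/4-2\tau^2$. There is $\mu>0$ such that the data $0,\Delta e_1,\dots,\Delta e_r$, with masses $1-\mu,\mu/r,\dots,\mu/r$, satisfy (6) and have the following property. For every $m$, a nonempty open set of initializations converges to a configuration with $p<q$ and all samples within $\sigma\sqrt\tau/2$ of the origin. The dropped mass is $\mu$, and $\mu\ge\tau/4-2\tau^2$ if $\kappa=1$.*

**Proof:** Index the data by $0,\dots,r$ and put $\theta=(1-\tau)/(2\Delta^2)$. The distribution $\pi=(1-r\theta,\theta,\dots,\theta)$ has covariance at most $\theta\Delta^2I\prec I/2$. Its mean $y$ satisfies $|y|^2=\tau(1-\tau)^2/4$. Place all samples at $y$. Then
$$
p_0=\kappa e^{-|y|^2}\le e^{-3\tau^2/2}\le1-\tau^2,\qquad p_1=\dots=p_r=p_0e^{1-\tau-\Delta^2}.
$$
Let $\mu$ range over $[1-p_0-\tau^2/2,\ 1-p_0]$. On this interval, $q_0>q_1\ge1/(2\Delta^4)>p_1$. Hence $w_1>0$, $c_0\ge c_1$, and (6) holds.

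The ratio $w_0p_0/(w_1p_1)$ vanishes at the right endpoint. At the left endpoint, $-h(p_0/q_0)\ge\tau^2/4$ and $-h(p_1/q_1)\le\log(1/p_1)\le\Delta^2$. The ratio there is at least
$$
\frac{\tau^2e^{\Delta^2-1}}{4\Delta^2}>4\Delta^2\ge\frac{1-r\theta}\theta.
$$
So the ratio equals $(1-r\theta)/\theta$ for some $\mu$. For this value, $w_ik_{ij}\propto\pi_i$. By (3)–(5), $\nabla F=0$ and $\nabla^2F\succ0$, so the configuration attracts a neighborhood. If $\kappa=1$, then $\mu\ge|y|^2-|y|^4/2-\tau^2/2\ge\tau/4-2\tau^2$. $\square$

As $m\to\infty$, Theorems 2 and 4 determine both the worst-case dropped mass and the critical height up to $O(\tau^2)$.

### 5.2 The simplex and the line

The first example uses the extra mode of a Gaussian mixture at the center of a simplex, studied by Edelsbrunner et al. (2013).

**Claim 1.** *Let the data be uniform on the $n$ vertices of a regular simplex, and let $\kappa=1$. If $4\log n<\Delta^2/\sigma^2<n$, then for every $m$, collapse of all samples to the center is locally attracting.*

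**Proof:** At the center, $p_i=e^{-\Delta^2(n-1)/(2n)}<1/n$. The weights are thus equal and positive, and $\pi$ is uniform. Its covariance is at most $\Delta^2I/(2n)\prec I/2$. Apply (3)–(5). $\square$

For these data, (7) holds once $\Delta^2/\sigma^2\ge3Cn$. So (7) is sharp here up to a constant.

**Claim 2.** *Let $d=1$, $m=n=3$, $\kappa=1$, and let the data be uniform on $(x_1,x_2,x_3)=(0,\Delta,X)$. For each large $\Delta/\sigma$ and all sufficiently large $X$, a nonempty open set of initializations never sends a sample to $X$.*

**Proof:** Choose $\varrho\in(0,1)$ with $e^{-\varrho^2}+e^{-(\Delta-\varrho)^2}=1$. Since $\varrho^2\ge e^{-(\Delta-\varrho)^2}$, we have
$$
A:=\varrho e^{-\varrho^2}>B:=(\Delta-\varrho)e^{-(\Delta-\varrho)^2}.
$$
The two samples $(\varrho,\Delta-\varrho)$ give $s_1=s_2=1$, with Jacobian determinant $4(B^2-A^2)\ne0$. They form a nondegenerate minimum of $\phi_1(s_1)+\phi_2(s_2)$. As $X\to\infty$, $\phi_3(s_3)$ tends to a constant locally in $C^2$. Hence the two-sample loss has a nearby nondegenerate minimum $Z$.

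At $Z$, put $f=w_3k_{32}(X-y_2)>0$. Stationarity reads
$$
(A+o(1))w_1-(B+o(1))w_2=o(f),\qquad (B+o(1))w_1-(A+o(1))w_2=f.
$$
Thus $(w_1,w_2)=-f\,((B,A)+o(1))/(A^2-B^2)$, and both weights are negative.

Fix such an $X$ and a small closed ball $\mathcal B$ around $Z$ on which the two-sample iteration is a contraction and $w_1,w_2<0$. Add a sample $y_3\le-R$. For large $R$, the first two samples stay in $\mathcal B$ and $w_1$ stays bounded above by a negative constant. The term $i=1$ dominates (3) at $y_3$, so $y_3$ moves left. The set $\mathcal B\times(-\infty,-R]$ is therefore invariant. $\square$

## 6 Conclusion

On separated data, the kernel dual update drops at most about $r\sigma^2/(4\Delta^2)$ of the mass when there are many samples, and this loss can occur. Increasing the kernel height by the same amount restores convergence of the multipliers. With one sample per point, uniform data with no three points collinear are recovered completely.

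The results are asymptotic in time. We give no iteration bound, and the forces between distant modes are exponentially small. Minibatch noise, trained discriminator networks and the range $n<m<4n/q_{\min}$ are not covered.

## 7 Appendix

### 7.1 Proof of Theorem 1

The saddle-avoidance theorem of Lee et al. (2016) concerns convergent trajectories. We also need to avoid saddles at which some samples are at infinity. We use two published facts.

**(F1)** The real field with exponentiation is o-minimal (Wilkie, 1996). Its definable subsets of $\mathbb R$ are thus finite unions of points and intervals. Definable families of nonempty sets admit definable selections, and definable functions of one variable are piecewise $C^1$ and monotone (van den Dries, 1998).

**(F2)** A bounded gradient descent sequence for an analytic function with $L$-Lipschitz gradient and step $\eta<1/L$ converges (Absil et al., 2005).

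**Step 1: behavior at infinity.** Let $K$ denote constants independent of $Y$. On $(0,m]$ we have $\phi_i''(s)\le K/s$ and $|\phi_i'(s)|\le K(1+|\log s|)$. Since $s_i\ge k_{ij}$ for all $j$,
$$
|w_i|\le K(1+|u_{ij}|^2),\qquad \phi_i''(s_i)k_{ij}k_{ij'}\le K\sqrt{k_{ij}k_{ij'}}.
$$
By (3) and (4),
$$
|\nabla_{y_j}F|+\sum_{j'}\|\nabla_{y_j}\nabla_{y_{j'}}F\|\le Ke^{-|y_j|^2/3}.\tag{8}
$$
Thus $\nabla F$ and $\nabla^2F$ are bounded. Together with $F$, they extend continuously to the compact space $\Omega=(\mathbb R^d\cup\{\infty\})^m$. The extensions are obtained by deleting the samples at infinity and padding derivatives with zeros. Integrating (8) along an outward ray shows that deleting sample $j$ changes $F$ and $\nabla F$ by at most $Ke^{-|y_j|^2/3}$.

**Step 2: a gradient inequality.** We claim that for all $c\in\mathbb R$ and $M>0$,
$$
|\nabla F|>M(F-c)\quad\text{whenever } F-c \text{ is positive and sufficiently small.}\tag{9}
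$$
We argue along a definable curve, in the manner of Kurdyka (1998). Take the smallest number of samples for which the claim fails. This number is positive, because $F$ is constant when there are no samples.

By (F1), there is a curve $Y(\xi)$, $0<\xi\le\xi_0$, with monotone $C^1$ coordinates, such that $F(Y(\xi))=c+\xi$ and $|\nabla F(Y(\xi))|\le M\xi$. Differentiating gives $1\le M\xi|Y'(\xi)|$. By monotonicity,
$$
\log(\xi_0/\xi)\le M\|Y(\xi)-Y(\xi_0)\|_1.
$$
Along a sequence $\xi\to0$, some sample therefore has norm at least a positive constant times $\log(1/\xi)$. Deleting it changes $F$ and $\nabla F$ by $o(\xi)$. Then (9) fails with one sample fewer and constant $2M$, a contradiction.

**Step 3: trajectories slow down.** The descent inequality gives
$$
F(Y_t)-F(Y_{t+1})\ge\frac\eta2|\nabla F(Y_t)|^2=\frac1{2\eta}|Y_{t+1}-Y_t|^2.
$$
Hence $F(Y_t)$ decreases to a limit $F_\infty$, and $\nabla F(Y_t)\to0$. Put $\zeta_t=F(Y_t)-F_\infty$. Unless $\zeta_t$ is eventually zero, (9) gives $1/\zeta_{t+1}-1/\zeta_t\ge\eta M^2/2$ for every $M$ and all large $t$. In either case $t\zeta_t\to0$. For each fixed integer $N$, Cauchy–Schwarz yields
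$$
\max_{0\le s\le Nt}|Y_{t+s}-Y_t|\le\sqrt{2\eta Nt\zeta_t}\longrightarrow0.\tag{10}
$$

**Step 4: limit points are stable.** Let $Y^*\in\Omega$ have an extended Hessian $Q$ with a negative eigenvalue. Let $P$ project onto the negative eigenspaces of $Q$. Its range involves only the samples that are finite in $Y^*$, whose coordinates we denote by $Y_{\rm fin}$. Choose $\nu>0$ such that $I-\eta Q$ expands this range by at least $1+3\nu$. On the orthogonal complement, its norm is at most one.

Choose $\rho,R>0$ such that $\eta\|\nabla^2F(Y)-Q\|\le\nu$ whenever $|Y_{\rm fin}-Y^*_{\rm fin}|\le2\rho$ and the remaining samples have norm at least $R-\rho$. Let $\mathcal N$ be the neighborhood of $Y^*$ on which $|Y_{\rm fin}-Y^*_{\rm fin}|<\rho$ and the remaining samples have norm greater than $R$. With $T=\mathrm{id}-\eta\nabla F$, put
$$
S_t=\{Z\in\mathcal N:\ |Z|\le t^2,\ |T^sZ-Z|\le\rho\text{ for all }s\le Nt\}.
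$$

Suppose $Z,Z'\in S_t$ and $Z-Z'$ is in the range of $P$. For $Nt$ steps, both orbits lie in one convex set on which the Hessian estimate holds. Their difference therefore satisfies $v_{s+1}=(I-\eta Q+E_s)v_s$ with $\|E_s\|\le\nu$. If $|Pv_s|\ge|(I-P)v_s|$, then
$$
|Pv_{s+1}|\ge\bigl(1+(3-\sqrt2)\nu\bigr)|Pv_s|,\qquad |(I-P)v_{s+1}|\le(1+\sqrt2\,\nu)|Pv_s|.
$$
The cone condition persists, since $3-\sqrt2>\sqrt2$. As $|v_{Nt}|\le4\rho$, we obtain $|Z-Z'|\le4\rho(1+\nu)^{-Nt}$.

The map $T$ is a diffeomorphism with Jacobian determinant at least $(1-\eta L)^{md}$. Applying Fubini's theorem along one direction in the range of $P$ gives
$$
\operatorname{vol}(T^{-t}S_t)\le Kt^{2md}(1-\eta L)^{-mdt}(1+\nu)^{-Nt}.
$$
Fix $N$ large enough that this is summable. By Borel–Cantelli, almost every trajectory has $Y_t\in S_t$ only finitely often.

On the other hand, $|Y_t|=O(t)$ because $\nabla F$ is bounded. By (10), a trajectory that visits $\mathcal N$ infinitely often has $Y_t\in S_t$ infinitely often. So almost no trajectory has a limit point in $\mathcal N$. Countably many such neighborhoods cover all the points $Y^*$. Hence, for almost every $Y_0$, the finite samples of every limit point in $\Omega$ form a stable configuration.

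**Step 5: conclusion.** If $F_\infty=0$, then $p(Y_t)\to q$. Otherwise every limit point has $p\ne q$, and so $p<q$ by hypothesis. This also holds for a limit point with no finite samples. By compactness, all weights are eventually positive. The update is
$$
y_j\leftarrow y_j+2\eta\sum_iw_ik_{ij}(x_i-y_j).
$$
By Step 1, $2\eta\sum_iw_ik_{ij}\le1$ outside a large ball containing the data. There the update is a convex combination of $y_j$ and the data, and does not increase $|y_j|$. Since the steps are bounded, so is the trajectory. It converges by (F2). $\square$

### 7.2 Proof of Proposition 2

Here the $c_i$ are equal, so we may rescale $F$ to have $\phi_i=H$ and $w_i=-h(s_i)$. Put
$$
\delta=\Delta\sin\gamma,\qquad \rho=\sqrt{\log(20n)},\qquad \epsilon=\Delta^2e^{-\Delta^2/4}.
$$
By (7), $1\le\rho\le\delta/100$, and $n^4\epsilon$ is smaller than any required absolute constant. Constants in $O(\cdot)$ are absolute.

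Fix a stable configuration with $w\ne0$. To find negative curvature, we move one sample and adjust others to cancel its effect on the modes that are already covered.

**Step 1: classification of modes.** Call $l$ *occupied* if $s_l\ge1/20$, and *vacant* otherwise. For occupied $l$, choose a nearest sample $g(l)$, called its *guard*, and put
$$
u_l=u_{l,g(l)},\quad k_l=k_{l,g(l)},\quad b_l=s_l-k_l,\quad a_l=w_lk_l,\quad A_l=\sum_{l'\ne l}w_{l'}^+k_{l',g(l)}.
$$
Then $k_l\ge1/(20n)$ and $|u_l|\le\rho$. A guard is at distance at least $0.99\Delta$ from all other data points, so different modes have different guards.

Call an occupied mode *tight* if $b_l<2(1-k_l)$. A tight mode has $u_l\ne0$. If $w_l>0$, then $b_l<1-k_l$, so $l$ is tight. If $l$ is not tight, then $s_l-1\ge b_l/2$, and concavity of $h$ gives
$$
h'(s_l)b_l\le2h'(s_l)(s_l-1)\le2|w_l|.\tag{11}
$$
Call an occupied mode *regular* if $A_l<a_l/2$, and *irregular* otherwise. Regular and vacant modes have positive weights.

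**Step 2: compensation.** For a displacement $v=(v_j)$, define
$$
B_l=\sum_{j\ne g(l)}k_{lj}\langle u_{lj},v_j\rangle,\quad E_l=\sum_{j\ne g(l)}k_{lj}\langle u_{lj},v_j\rangle^2,\quad N_l=\sum_{j\ne g(l)}k_{lj}|v_j|^2.
$$
For vacant $l$, these sums run over all $j$, and we set $b_l=s_l$. In all cases $B_l^2\le b_lE_l$. Write $-\nabla^2F[v]=\sum_l\Gamma_l$, where
$$
\Gamma_l=w_l\Bigl(4E_l-2N_l+k_l\bigl(4\langle u_l,v_{g(l)}\rangle^2-2|v_{g(l)}|^2\bigr)\Bigr)-4h'(s_l)\bigl(B_l+k_l\langle u_l,v_{g(l)}\rangle\bigr)^2.
$$
The guard terms are absent for vacant $l$. Since then $s_lh'(s_l)\le w_l/2$,
$$
\Gamma_l\ge w_l(E_l-2N_l)\qquad(l\text{ vacant}).\tag{12}
$$

Say that a tight mode is *balanced* by $v$ if
$$
v_{g(l)}=-\frac{B_l\,u_l}{k_l|u_l|^2}.\tag{13}
$$
The last term of $\Gamma_l$ then vanishes. Since $1-k_l\le|u_l|^2$,
$$
|v_{g(l)}|^2\le\frac{b_lE_l}{k_l^2|u_l|^2}\le800n^2E_l.\tag{14}
$$
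For a regular mode, put $z=|u_l|^2$. The bound $b_l<1-k_l\le z$ gives $k_l|v_{g(l)}|^2\le e^zE_l$. Since $(3-4z)e^z\le3$, we get $k_l(3-4z)|v_{g(l)}|^2\le3E_l$. Therefore
$$
\Gamma_l\ge w_l(E_l-2N_l)+a_l|v_{g(l)}|^2\qquad(l\text{ regular and balanced}).\tag{15}
$$

If $v$ moves only guards, then $E_l,N_l\le\epsilon|v|^2$. By (14), the right sides of (13) depend on the guard displacements through a linear map of norm at most $\sqrt{800n^3\epsilon}\le1/2$. Thus any set of tight modes can be balanced simultaneously, in a unique way, once the displacements of all other samples are prescribed.

Finally, we regroup by samples:
$$
\sum_lw_l^+(E_l-2N_l)=\sum_j\ \sum_{l:\,g(l)\ne j}w_l^+k_{lj}\bigl(\langle u_{lj},v_j\rangle^2-2|v_j|^2\bigr),\tag{16}
$$
where the inner sum includes vacant modes. The guard $g(l)$ contributes at least $-2A_l|v_{g(l)}|^2$. If $l$ is regular, the last term of (15) absorbs this contribution.

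**Step 3: no mode is irregular.** Suppose otherwise. Choose an irregular $i$ maximizing $W=A_i+|a_i|$, and let $j=g(i)$. We have $W>0$. Indeed, a negative weight belongs to an irregular mode, and if there is none, $W=0$ would force $w=0$. Every irregular $l$ satisfies $A_l\le W$ and $|w_l|\le20nW$.

For $e\in\mathbb R^d$, set $v_j=e$, balance all tight modes other than $i$, and keep the remaining samples fixed. The resulting $v$ is linear in $e$, and (14) gives $|v|^2\le2|e|^2$. The linear equation $B_i+k_i\langle u_i,e\rangle=0$ holds on some hyperplane $\Pi$, which is nontrivial because $d\ge2$. Let $e\in\Pi$ be a unit vector. Then $E_l,N_l\le2\epsilon$ for all $l$, and $|v_{g(l)}|^2\le1600n^2\epsilon$ for occupied $l\ne i$.

For irregular $l\ne i$, the three quantities $\Gamma_l$, $w_l^+(E_l-2N_l)$ and $A_l|v_{g(l)}|^2$ are $O(n^3\epsilon W)$. For $\Gamma_l$, this follows from balancing if $l$ is tight and from (11) otherwise. For $i$ itself, $b_i\le nk_i$ gives $k_i\langle u_i,e\rangle^2=B_i^2/k_i\le nE_i$. Hence
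$$
\Gamma_i\ge w_i^+(E_i-2N_i)-2a_i-O(n^2\epsilon W).
$$
Combining these estimates with (12), (15) and (16) yields
$$
-\nabla^2F[v]\ge S(e)-2A_i-2a_i-O(n^4\epsilon W),\qquad S(e)=\sum_{l\ne i}w_l^+k_{lj}\langle u_{lj},e\rangle^2.\tag{17}
$$

If $A_i<|a_i|/2$, irregularity forces $a_i<0$. Then $-2A_i-2a_i\ge2W/3$, so (17) contradicts stability.

Suppose instead that $A_i\ge|a_i|/2$, so that $A_i\ge W/3$. For $l\ne i$, put $\pi_l=w_l^+k_{lj}/A_i$ and $\xi_l=x_i-x_l$, so that $u_{lj}=u_i+\xi_l$. Stationarity at $y_j$ gives
$$
\Bigl|\sum_l\pi_lu_{lj}\Bigr|\le\frac{|a_i|\rho+20n^2\epsilon W}{A_i}\le2\rho+1,
\qquad\text{hence}\qquad \Bigl|\sum_l\pi_l\xi_l\Bigr|\le4\rho\le\frac\Delta{25}.
$$
Let $\Lambda=\sum_l\pi_l|\xi_l|\ge\Delta$. By the triangle inequality, removing any single term from this sum leaves at least $12\Lambda/25$.

Let $P$ project onto $\Pi$. The lines $\mathbb R\xi_l$ make pairwise angles at least $\gamma$, so at most one makes an angle less than $\gamma/2$ with the normal of $\Pi$. Consequently,
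$$
\sum_l\pi_l|Pu_{lj}|\ge\frac{12}{25}\Lambda\sin\frac\gamma2-\rho\ge\frac\delta5.
$$
The matrix $\sum_l\pi_l(Pu_{lj})(Pu_{lj})^\top$ thus has trace at least $\delta^2/25$ and rank at most $r+1$. Some unit $e\in\Pi$ satisfies
$$
S(e)\ge\frac{A_i\delta^2}{25(r+1)}\ge3W.
$$
Again (17) contradicts stability. All occupied modes are therefore regular. In particular, all weights are positive and $p<q$.

**Step 4: every sample is a guard.** Suppose sample $j$ is not. Give it any unit displacement $e$, balance all occupied modes, and fix the other samples. By (12), (15) and (16),
$$
0\ge-\nabla^2F[v]\ge\sum_lw_lk_{lj}\bigl(\langle u_{lj},e\rangle^2-2\bigr).
$$
The distribution $\pi_l\propto w_lk_{lj}$ therefore has mean $y_j$ and covariance at most $2I$. By Lemma 1, $|u_{ij}|^2\le4\tau/(1-4\tau)^2<\log2$ for some $i$. Then $k_{ij}>1/2$, so $i$ is occupied, and its guard is another sample at least as close. This gives $s_i>1$, contradicting $w_i>0$.

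**Step 5: $m'<n$.** If $m'=n$, Step 4 shows that all modes are occupied. Choose $i$ with the largest weight, and let $R=\min_{l\ne i}|x_l-x_i|\ge\Delta$. Stationarity at its guard gives
$$
|u_i|\le k_i^{-1}\sum_{l\ne i}k_{l,g(i)}|u_{l,g(i)}|\le20n^2Re^{-(0.99R)^2}.
$$
The guard of a nearest neighbor of $x_i$ lies within $1.01R$ of $x_i$. Since $w_i>0$,
$$
|u_i|^2\ge1-k_i>b_i\ge e^{-(1.01R)^2}.
$$
These two bounds imply $e^{0.46R^2}\le20n^2R$, which contradicts (7). $\square$
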